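\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{mylemma}{Lemma}
\newtheorem{mytheorem}{Theorem}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\title{The inverse problem for the exact power law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Let a monkey type $n\ge2$ letters and a stop symbol independently, and let $p(r)$ be the probability of its $r$th most probable word. Let $q(r)$ be the same quantity for a second monkey with $m\ge2$ letters. We ask how close the two lists can be, up to a constant factor, if the letter probabilities differ. Suppose that the mean relative discrepancy over the first $R$ ranks is $O((\ln R)^{-A})$. We prove that if the logarithms of the letter probabilities of the first monkey are rationally independent and $A$ exceeds a constant depending only on $n$ and $m$, then the two monkeys have the same letter probabilities. For almost every first monkey the critical value of $A$ is exactly $(n-1)/2$. Without the independence the conclusion fails: there are monkeys with 24 and 23 letters such that $p(r)=q(r)$ for all but $O(R^{1-\varepsilon})$ ranks $r\le R$. We characterize all such pairs algebraically. If the letter probabilities of one monkey are algebraic numbers, then the logarithmic bound with a sufficiently large $A$ already forces the lists to be exactly proportional at almost all ranks.
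\end{abstract}

{\it Key words:} Power law, Monkey model, Pascal pyramid, Inverse problem, Exponential sums, Ax--Schanuel theorem, Diophantine approximation.

\section{Introduction. The statement of the results}
The monkey model is the simplest source of words that obeys the Zipf law. We call a vector $\mathbf p=(p_1,\ldots,p_n)$, $n\ge2$, a \textit{keyboard} if its components and the number $p_0=1-\sum_{j=1}^n p_j$ are positive. The monkey types the $j$th letter with probability $p_j$ and the space with probability $p_0$. So the probability of a word (possibly empty) is $p_0$ times the product of the probabilities of its letters. Let $p(1)\ge p(2)\ge\ldots$ be the list of the probabilities of all words, and define $\gamma\in(0,1)$ by $\sum_{j=1}^n p_j^\gamma=1$.

It is known (see \cite{CM,BL}) that for every keyboard
\begin{equation}\label{eq:order}
\gamma\ln p(r)=-\ln r+O(1).
\end{equation}
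Bochkarev and Lerner~\cite{BL} summed the entries of the Pascal pyramid over a simplex and obtained the exact power law, which can also be derived from the renewal theorem. Namely, if some ratio $\ln p_j/\ln p_k$, $j,k\ge1$, is irrational, then
\[
p(r)\sim p_0\,(H_p\,r)^{-1/\gamma},\qquad H_p=-\sum_{j=1}^n p_j^\gamma\ln p_j^\gamma .
\]
Thus the leading term keeps only two numbers from the keyboard. In particular, any two such keyboards with the same $\gamma$ have asymptotically proportional lists, even if their numbers of letters differ.

This raises an inverse question. \textit{Does the tail of the list still determine the keyboard, and how precisely must one know the tail?} Let $\mathbf q=(q_1,\ldots,q_m)$ be a second keyboard with the list $q(r)$. For $c>0$ put
\[
D_c(R)=\frac1R\sum_{r\le R}\left|\ln\frac{p(r)}{c\,q(r)}\right|.
\]
We say that the lists \textit{agree to order} $A>0$ (with the factor $c$) if
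\begin{equation}\label{eq:agree}
D_c(R)=O\big((\ln R)^{-A}\big),\qquad R\to\infty .
\end{equation}
This condition ignores any finite part of the lists, and it does not require them to have a single common value. By~(\ref{eq:order}) it implies that both keyboards have the same $\gamma$, which we assume from now on.

\begin{mytheorem}[main]\label{th:main}
For all $n,m\ge2$ there is a number $A_0(n,m)$ with the following property. If $\ln p_1,\ldots,\ln p_n$ are linearly independent over $\mathbb Q$ and the lists agree to an order $A>A_0(n,m)$, then $m=n$, the vector $\mathbf q$ is a permutation of $\mathbf p$, and $c=1$.
\end{mytheorem}

No quantitative form of the independence is needed here, and $\mathbf q$ is arbitrary. For a typical keyboard we find the critical order.

\begin{mytheorem}[the critical order]\label{th:typical}
For Lebesgue almost every keyboard $\mathbf p$ with $n$ letters the following holds.

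1. If the list of a keyboard $\mathbf q$ with any number of letters agrees with that of $\mathbf p$ to an order $A>(n-1)/2$, then $\mathbf q$ is a permutation of $\mathbf p$.

2. For each $m\ge n$ and almost every probability vector $(q_1^\gamma,\ldots,q_m^\gamma)$, the lists agree, with a suitable factor, to every order $A<(n-1)/2$.
\end{mytheorem}

To treat arbitrary keyboards, we put
\[
a_j=-\gamma\ln p_j,\quad b_j=-\gamma\ln q_j\quad(j\ge1),\qquad b_0=\gamma\ln\frac{p_0}{c\,q_0},
\]
\[
\Phi(s)=1-\sum_{j=1}^n e^{-a_js},\qquad \Psi(s)=1-\sum_{j=1}^m e^{-b_js}.
\]
Let $G_p$ and $G_q$ be the additive groups generated by $a_1,\ldots,a_n$ and by $b_1,\ldots,b_m$, and let $\Gamma=G_p+G_q+\mathbb Zb_0$. Denote by $\mathbb C[\Gamma]$ the ring of finite sums $\sum_{g\in\Gamma}c_ge^{-gs}$. A basis of $\Gamma$ identifies it with a ring of Laurent polynomials. Consider the following divisibility condition in this ring:
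\begin{equation}\label{eq:square}
\exists F\in\mathbb C[\Gamma]:\qquad F(1)=0,\qquad F\mid\Phi,\qquad F^2\mid\Psi-e^{-b_0s}\Phi .
\end{equation}
We say that $\mathbf p$ has \textit{type} $\tau>0$ if a basis $\mathbf g=(g_1,\ldots,g_d)$ of $G_p$ satisfies $|\langle\mathbf v,\mathbf g\rangle|\ge c_0|\mathbf v|^{-\tau}$ for some $c_0>0$ and all nonzero $\mathbf v\in\mathbb Z^d$; here $|\mathbf v|=\sum|v_l|$. By Baker's lower bound for linear forms in logarithms~\cite[Theorem~3.1]{Baker}, every keyboard with algebraic (for example, rational) probabilities has some finite type.

\begin{mytheorem}[on twins]\label{th:twins}
For any two keyboards with the same $\gamma$ and any $c>0$ the following conditions are equivalent.

(a) $D_c(R)=O(R^{-\varepsilon})$ for some $\varepsilon>0$.

(b) For some $\varepsilon>0$ the equality $p(r)=c\,q(r)$ holds for all but $O(R^{1-\varepsilon})$ ranks $r\le R$.

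(c) $G_p=G_q=\Gamma$, and (\ref{eq:square}) holds.

\noindent If $\mathbf p$ has type $\tau$, then they are also equivalent to~(\ref{eq:agree}) with any one value $A>\max\{A_0(n,m),\tau/2\}$.
\end{mytheorem}

We call keyboards satisfying (a)--(c) for some $c$ \textit{twins}. For rational probabilities we thus have an alternative: either the lists fail to agree to some finite order, or they are exactly proportional at almost all ranks.

\begin{mytheorem}[examples]\label{th:examples}
1. There are keyboards with 24 and 23 letters and rational probabilities, both obeying the exact power law, which satisfy (b) with $c=1$.

2. There are keyboards which are not twins, although their lists agree to every order. So the last assertion of Theorem~\ref{th:twins} needs a Diophantine assumption.
\end{mytheorem}

Let us compare this with earlier work. The direct problem, that is, the rate of convergence for one source, was studied through the zeros of $\Phi$ near the line $\re s=1$ by Lapidus and van Frankenhuijsen~\cite{LF} for self-similar strings and by Flajolet, Roux and Vall\'ee~\cite{FRV} for digital trees. We use the link between these zeros and simultaneous approximations developed there. Item~2 of Theorem~\ref{th:typical} is an estimate of this known kind; we include it to show that item~1 is sharp.

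The closest uniqueness theorems known to us are those of Rao, Ruan and Wang~\cite{RRW} and of Fan, Rao and Zhang~\cite{FRZ}, which arose from the Lipschitz equivalence of Cantor sets. They recover a system of lattice vectors from the growth rate of the number of words in \textit{every direction} of the lattice, provided that both competing systems are linearly independent or coplanar. A sorted list is only a one-dimensional projection of such data, and we know it approximately, so the lattice itself has to be recovered. Our problem also resembles Shapiro's conjecture that exponential sums with infinitely many common zeros have a common factor (see \cite{DMT}, and \cite{Zeros}, where the Ax--Schanuel theorem appears as well). However, (\ref{eq:agree}) directly supplies only pairs of \textit{close} zeros, so statements about common zeros do not apply.

The paper is arranged as follows. In Section~2 we pass to the generating function of the Pascal pyramid and show that agreement of the lists brings zeros of $\Phi$ and $\Psi$ together. In Section~3 we deduce~(\ref{eq:square}) and prove the main theorem. In Section~4 we recover the group $G_p$ and find the critical order. Section~5 deals with twins, and the conclusion lists open questions.

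\section{Generating functions of two Pascal pyramids}
Put $\ell_p(r)=-\gamma\ln(p(r)/p_0)$ and $\ell_q(r)=b_0-\gamma\ln(q(r)/q_0)$. Both sequences are nondecreasing and equal to $\ln r+O(1)$, and
\[
\gamma R\,D_c(R)=\sum_{r\le R}|\ell_p(r)-\ell_q(r)|.
\]
The sequence $\ell_p$ consists of the numbers $\langle\mathbf a,\mathbf k\rangle$, $\mathbf k\in\mathbb Z_{\ge0}^n$, each repeated $(k_1+\ldots+k_n)!/(k_1!\cdots k_n!)$ times. In other words, it is a projection of the Pascal pyramid to a line. By the multinomial theorem, for $\re s>1$,
\begin{equation}\label{eq:W}
W(s):=\sum_{r\ge1}\big(e^{-s\ell_p(r)}-e^{-s\ell_q(r)}\big)=\frac1{\Phi(s)}-\frac{e^{-b_0s}}{\Psi(s)} .
\end{equation}
Constants in the estimates below may depend on the keyboards and on $c$.

\begin{mylemma}\label{lem:W}
If (\ref{eq:agree}) holds and $N>A$ is an integer, then
\[
W^{(N)}(s)=O\big(|s|\,(\re s-1)^{A-N-1}\big),\qquad 1<\re s\le2 .
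\]
\end{mylemma}
{\bf Proof.}\
Between $\ell_p(r)$ and $\ell_q(r)$ the derivative of $z\mapsto z^Ne^{-sz}$ is $O(|s|(1+\ln r)^Nr^{-\re s})$. The sum of $|\ell_p(r)-\ell_q(r)|$ over $e^{k-1}\le r<e^k$ is $O(e^kk^{-A})$. Hence $W^{(N)}(s)=O\big(|s|\sum_{k\ge1}k^{N-A}e^{-(\re s-1)k}\big)$, which gives the bound.
\quad$\square$

\medskip
We need some elementary facts about the zeros. The function $\Phi$ and each of its derivatives are bounded for $\re s\ge0$. It has no zeros with $\re s>1$, while $\Phi(1)=0$ and $\Phi'(1)=H_p>0$. Put $\delta(t)=\max_j|e^{-ia_jt}-1|$. For $1\le\sigma\le2$ we have
\begin{equation}\label{eq:real}
\re\Phi(\sigma+it)\ge\sum_j e^{-a_j\sigma}(1-\cos a_jt)\ge c_1\delta(t)^2,\qquad c_1>0 .
\end{equation}
Suppose that $\re s_k\to1$ and $\Phi(s_k)\to0$. Then $\delta(\im s_k)\to0$ by~(\ref{eq:real}), so $\Phi(s_k+w)\to\Phi(1+w)$ locally uniformly in $w$. By the Hurwitz theorem, for large $k$ a disc of a small fixed radius about $s_k$ contains exactly one zero $\rho_k$ of $\Phi$. Moreover,
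\begin{equation}\label{eq:local}
\rho_k=s_k+O(|\Phi(s_k)|),\quad \Phi'(\rho_k)\to H_p,\quad
\frac1{\Phi(s)}=\frac1{\Phi'(\rho_k)(s-\rho_k)}+O(1).
\end{equation}
The last term is holomorphic and uniformly bounded in the disc, so its derivatives are bounded near the center. The same statements hold for $\Psi$, with $H_q=\Psi'(1)$, and for $e^{-b_0s}/\Psi(s)$, whose residue at a zero $\rho$ is $e^{-b_0\rho}/\Psi'(\rho)$.

\begin{mylemma}[on close zeros]\label{lem:zeros}
Let (\ref{eq:agree}) hold. Let real $t_k$ and positive $\varepsilon_k$ satisfy
\[
\delta(t_k)=O(\varepsilon_k),\qquad \mu_k:=(1+|t_k|)\,\varepsilon_k^{2A}\to0,
\]
and let $\rho_k$ be the zero of $\Phi$ near $1+it_k$. Then
\begin{equation}\label{eq:close}
\Psi(\rho_k)=O(\mu_k),\qquad \Psi'(\rho_k)-e^{-b_0\rho_k}\Phi'(\rho_k)=O(\mu_k),
\end{equation}
and $e^{-ib_jt_k}\to1$ for $j=0,1,\ldots,m$. In particular (take $t_k=0$),
\begin{equation}\label{eq:entropy}
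H_q=e^{-b_0}H_p .
\end{equation}
\end{mylemma}
{\bf Proof.}\
We omit the index $k$. Note that $\varepsilon\to0$. By~(\ref{eq:local}), $\rho=1+it+O(\varepsilon)$, whence $\delta(\im\rho)=O(\varepsilon)$. The real part of the equation $\Phi(\rho)=0$ gives
\[
1=\sum_je^{-a_j\re\rho}\cos(a_j\im\rho)\ge\big(1+(1-\re\rho)\min_ja_j\big)\big(1-O(\varepsilon^2)\big).
\]
So $0\le1-\re\rho\le K\varepsilon^2$ with a constant $K>0$. Put $w=2K\varepsilon^2$ and $s=\rho+w$; then $w/2\le\re s-1\le w$. For a fixed integer $N>A$, formulas (\ref{eq:W}), (\ref{eq:local}) and Lemma~\ref{lem:W} give
\[
\frac{(-1)^N}{N!}\left(\frac{e^{-b_0s}}{\Psi(s)}\right)^{(N)}=\frac{1+O(\mu)}{\Phi'(\rho)\,w^{N+1}} .
\]
The left-hand side is $O(|\Psi(s)|^{-N-1})$, so $\Psi(s)\to0$. Thus $\Psi$ has a zero $\tilde\rho$ near $s$. Since $w^{N+1}=O(\mu)$, the analog of~(\ref{eq:local}) yields
\[
\frac{e^{-b_0\tilde\rho}}{\Psi'(\tilde\rho)\,(s-\tilde\rho)^{N+1}}=\frac{1+O(\mu)}{\Phi'(\rho)\,w^{N+1}} .
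\]
Dividing this equality by the same one for $N+1$, we get $s-\tilde\rho=w(1+O(\mu))$. Therefore $\tilde\rho-\rho=O(\mu)$ and $e^{-b_0\tilde\rho}\Phi'(\rho)=\Psi'(\tilde\rho)(1+O(\mu))$, which proves~(\ref{eq:close}).

It follows that $\Psi(1+it)\to0$, so $e^{-ib_jt}\to1$ for $j\ge1$ by the analog of~(\ref{eq:real}). The second formula in~(\ref{eq:close}) now shows that $e^{-b_0}e^{-ib_0t}$ tends to the positive number $H_q/H_p$. This gives the remaining assertions.
\quad$\square$

\section{The common factor and the proof of the main theorem}
In this section we prove the following statement, which holds for all keyboards.

\begin{mytheorem}[on the common factor]\label{th:factor}
There is a number $A_0(n,m)$ such that (\ref{eq:agree}) with $A>A_0(n,m)$ implies~(\ref{eq:square}).
\end{mytheorem}

Let $g_1,\ldots,g_d$ be a basis of $\Gamma$; note that $d\le n+m+1$. If $d=1$, then $\mathbb C[\Gamma]$ consists of Laurent polynomials in $e^{-g_1s}$. By~(\ref{eq:entropy}) the function $\Psi-e^{-b_0s}\Phi$ vanishes at $s=1$ together with its derivative, so we can take $F=e^{-g_1s}-e^{-g_1}$. In Sections~3.1 and~3.2 we assume that $d\ge2$.

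\subsection{Reduction of close zeros to a curve of common zeros}
We identify a homomorphism $\theta:\Gamma\to\mathbb R$ with the vector $(\theta(g_1),\ldots,\theta(g_d))$. For $f=\sum c_ge^{-gs}\in\mathbb C[\Gamma]$ put
\[
f(s,\theta)=\sum c_ge^{-gs-i\theta(g)} .
\]
This operation respects products and differentiation in $s$. If $\theta(g_l)\equiv tg_l\pmod{2\pi}$ for all $l$, then $f(s,\theta)=f(s+it)$. By the implicit function theorem there is an analytic function $\rho(\theta)$, defined for small $\theta$, with $\rho(0)=1$ and $\Phi(\rho(\theta),\theta)=0$. Put
\[
f_1=\Psi,\qquad f_2=\Psi'-e^{-b_0s}\Phi',\qquad h_\nu(\theta)=f_\nu(\rho(\theta),\theta),\quad\nu=1,2 .
\]
The next lemma is an instance of the standard Noetherian bound for orders of vanishing along a polynomial vector field.

\begin{mylemma}\label{lem:noether}
There is an integer $J=J(n,m)\ge0$ with the following property. If $\eta:\Gamma\to\mathbb R$ is a homomorphism and both functions $h_\nu(u\eta)$ are $O(u^{J+1})$ as $u\to0$, then both vanish identically near $u=0$.
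\end{mylemma}
{\bf Proof.}\
For each of the $n+m+1$ symbols $g=a_1,\ldots,a_n,b_0,\ldots,b_m$ introduce three independent variables $E_g,X_g,Y_g$. They stand for $e^{-gs-iu\eta(g)}$, $g$ and $\eta(g)$. On the ring of complex polynomials in these variables define derivations $\partial_s,\partial_u$ that annihilate all $X_g,Y_g$ and satisfy $\partial_sE_g=-X_gE_g$, $\partial_uE_g=-iY_gE_g$. The functions $\Phi,f_1,f_2$ are represented by polynomials that depend only on $n$ and $m$. Let
\[
\mathcal D=(\partial_s\Phi)\,\partial_u-(\partial_u\Phi)\,\partial_s .
\]
By the Hilbert basis theorem, the ideal generated by all $\mathcal D^jf_\nu$, $j\ge0$, $\nu=1,2$, is generated by those with $j\le J$ for some $J=J(n,m)$.

Along the curve $s=\rho(u\eta)$ the operator $\mathcal D$ acts as $(\partial_s\Phi)\,d/du$, and $\partial_s\Phi=H_p\ne0$ at $u=0$. So the assumption says that the polynomials $\mathcal D^jf_\nu$ with $j\le J$ vanish at the point corresponding to $u=0$. Then they vanish there for all $j$, and all Taylor coefficients of $h_\nu(u\eta)$ are zero.
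\quad$\square$

\medskip
Put $A_0(n,m)=(J+n+m)/2$, and let $A>A_0(n,m)$. We apply the Dirichlet approximation theorem to $g_2/g_1,\ldots,g_d/g_1$. It gives numbers $t_k\in(2\pi/g_1)\mathbb Z$ and vectors $\theta_k\to0$ such that
\[
\theta_k(g_l)\equiv t_kg_l\pmod{2\pi},\qquad\theta_k(g_1)=0,\qquad 0<|t_k|=O(|\theta_k|^{1-d}).
\]
Here $\theta_k\ne0$, because $g_2/g_1$ is irrational. Passing to a subsequence, we assume that $\theta_k/|\theta_k|\to\eta$. Then
\begin{equation}\label{eq:eta}
\eta\ne0,\qquad\eta(g_1)=0 .
\end{equation}

For each $l=1,\ldots,J+1$ apply Lemma~\ref{lem:zeros} to the sequence $lt_k$ with $\varepsilon_k=|\theta_k|$. We have $\mu_k=O(|\theta_k|^{2A-d+1})=o(|\theta_k|^J)$, and the zero of $\Phi$ in that lemma is $\rho(l\theta_k)+ilt_k$. So $h_\nu(l\theta_k)=o(|\theta_k|^J)$. If $h_{\nu j}$ denotes the homogeneous part of degree $j$ of the Taylor series of $h_\nu$, this means that
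\[
\sum_{j=0}^Jl^j\,h_{\nu j}(\theta_k)=o(|\theta_k|^J),\qquad l=1,\ldots,J+1 .
\]
The Vandermonde matrix is invertible, so $h_{\nu j}(\theta_k)=o(|\theta_k|^J)$. Hence $h_{\nu j}(\eta)=0$ for all $j\le J$, and Lemma~\ref{lem:noether} gives
\begin{equation}\label{eq:curve}
h_1(u\eta)\equiv h_2(u\eta)\equiv0 .
\end{equation}

\subsection{From the curve to a hypersurface}
We have no control over the direction $\eta$. Nevertheless, one curve is enough, owing to the following theorem of Ax~\cite{Ax}.

\textit{If $\xi_1,\ldots,\xi_d\in u\,\mathbb C[[u]]$ are linearly independent over $\mathbb Q$, then the field $\mathbb C(u,\xi_1,\ldots,\xi_d,e^{\xi_1},\ldots,e^{\xi_d})$ has transcendence degree at least $d$ over $\mathbb C(u)$.}

We apply it to $\xi_l(u)=g_l(\rho(u\eta)-1)+iu\eta(g_l)$. Let us check the independence. A nontrivial integer relation would give $g(\rho(u\eta)-1)+iu\eta(g)\equiv0$ for a nonzero $g\in\Gamma$, that is, $\rho(u\eta)=1-i\kappa u$ with a real $\kappa$. Define $\zeta:\Gamma\to\mathbb R$ by $\zeta(x)=\eta(x)-\kappa x$. The equation of the curve becomes
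\[
\sum_{j=1}^ne^{-a_j}e^{-iu\zeta(a_j)}=1\quad\mbox{for all small real }u,
\]
which forces $\zeta(a_j)=0$ for all $j$. In the same way the first identity in~(\ref{eq:curve}) gives $\zeta(b_j)=0$ for $j\ge1$. The second one then reads $H_q\equiv e^{-b_0-iu\zeta(b_0)}H_p$, so $\zeta(b_0)=0$. Thus $\eta(x)=\kappa x$ on $\Gamma$, contrary to~(\ref{eq:eta}).

All $\xi_l$ belong to $\mathbb C(u,\rho(u\eta))$, whose transcendence degree over $\mathbb C(u)$ is at most~1. By the Ax theorem, at least $d-1$ of the functions $e^{\xi_l}$ are therefore algebraically independent over $\mathbb C$. Let $I$ be the kernel of the homomorphism
\[
\mathbb C[\Gamma]\to\mathbb C[[u]],\qquad f\mapsto f(\rho(u\eta),u\eta).
\]
This homomorphism sends $e^{-g_ls}$ to $e^{-g_l}e^{-\xi_l}$, so $I$ is a prime ideal of height at most~1. It contains $\Phi\ne0$, and $\mathbb C[\Gamma]$ has unique factorization. Hence $I$ is generated by one element $F$. Putting $u=0$, we get $F(1)=0$.

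By~(\ref{eq:curve}), $f_1,f_2\in I$. Write $\Phi=FU$ and $\Psi=FV$. Then
\[
f_2\equiv F'\cdot(V-e^{-b_0s}U)\pmod F .
\]
Since $F'(1)U(1)=H_p\ne0$, we have $F'\notin I$. So $F$ divides $V-e^{-b_0s}U$, and $F^2$ divides $\Psi-e^{-b_0s}\Phi$. Theorem~\ref{th:factor} is proved.
\quad$\square$

\subsection{Independent logarithms}
We write $\mathbf x^{\mathbf v}=x_1^{v_1}\cdots x_n^{v_n}$ and $\Delta=\{\mathbf x:x_l>0,\ \sum x_l=1\}$.

\begin{mylemma}\label{lem:simplex}
Let $n\ge2$ and $\mathbf v_0,\ldots,\mathbf v_m\in\mathbb Z^n$, where $\mathbf v_j\ne0$ for $j\ge1$. Suppose that
\[
1-\sum_{j=1}^m\mathbf x^{\mathbf v_j}=\Big(1-\sum_{l=1}^nx_l\Big)V(\mathbf x),
\]
where $V$ is a Laurent polynomial equal to $\mathbf x^{\mathbf v_0}$ on $\Delta$. Then $\mathbf v_0=0$, $m=n$, and $\mathbf v_1,\ldots,\mathbf v_n$ are the coordinate unit vectors in some order.
\end{mylemma}
{\bf Proof.}\
Let $N_j$ be the sum of the coordinates of $\mathbf v_j$. From the given identity and its image under $\sum x_l\,\partial/\partial x_l$ we obtain that on $\Delta$
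\[
\sum_{j=1}^m\mathbf x^{\mathbf v_j}=1,\qquad\sum_{j=1}^mN_j\,\mathbf x^{\mathbf v_j}=\mathbf x^{\mathbf v_0}.
\]
A monomial with a negative exponent is unbounded on $\Delta$. So the first equality shows that $\mathbf v_j\ge0$ and $N_j\ge1$ for $j\ge1$, and then the second one shows that $\mathbf v_0\ge0$. Now the left-hand side of the second equality is at least 1, and its right-hand side is at most 1. Hence $\mathbf v_0=0$ and all $N_j=1$, $j\ge1$. Thus $\sum_{j\ge1}\mathbf x^{\mathbf v_j}$ is a linear form equal to 1 on $\Delta$, that is, $\sum x_l$.
\quad$\square$

\medskip\noindent
{\bf Proof of Theorem~\ref{th:main}.}\
Take $F$ from Theorem~\ref{th:factor}. The group $\Gamma$ lies in a finitely generated group of the form $N^{-1}G_p\oplus G'$ with a positive integer $N$. In the ring of this larger group $\Phi=1-y_1^N-\ldots-y_n^N$, where $y_j=e^{-a_js/N}$ are independent variables. For $n\ge2$ this polynomial is irreducible. The element $F$ is not a monomial, since $F(1)=0$. So $\Phi/F$ is a monomial, and we can take $F=\Phi$. Thus
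\[
\Psi=\Phi V,\qquad V=e^{-b_0s}+\Phi Y,\qquad Y\in\mathbb C[\Gamma].
\]
Let $C\ne G_p$ be a coset of $G_p$ in $\Gamma$, and let $f_C$ denote the part of a sum $f$ with exponents in $C$. The sum $\Psi_C=\Phi V_C$ vanishes at $s=1$ and has no positive coefficients. Hence $\Psi_C=0$ and $V_C=0$. In particular, $b_j\notin C$ for $j\ge1$. Also $b_0\notin C$, since otherwise $V_C(1)=e^{-b_0}\ne0$.

Therefore $\Gamma=G_p$, and $b_j=\langle\mathbf a,\mathbf v_j\rangle$ with $\mathbf v_j\in\mathbb Z^n$, $j=0,\ldots,m$. Lemma~\ref{lem:simplex} with $x_l=e^{-a_ls}$ shows that $(b_1,\ldots,b_m)$ is a permutation of $\mathbf a$ and that $b_0=0$. So $q_0=p_0$ and $c=1$.
\quad$\square$

\section{The critical order of agreement}
\subsection{Recovery of the group}
\begin{mylemma}\label{lem:group}
If $\mathbf p$ has type $\tau$ and (\ref{eq:agree}) holds with $A>\tau/2$, then $G_p=G_q=\Gamma$.
\end{mylemma}
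{\bf Proof.}\
In this proof $\mathbf g=(g_1,\ldots,g_d)$ is a basis of $G_p$ with $g_1>0$. For $0<\varepsilon\le1$ consider the following norm on $\mathbb R^d$ and its dual:
\begin{align*}
\|\mathbf k\|_\varepsilon&=\max\big\{\varepsilon^\tau|k_1|,\ \varepsilon^{-1}|k_l-k_1g_l/g_1|\ \ (l\ge2)\big\},\\
\|\mathbf v\|_\varepsilon^*&=\varepsilon^{-\tau}|\langle\mathbf v,\mathbf g\rangle|/g_1+\varepsilon\sum\nolimits_{l\ge2}|v_l| .
\end{align*}
If $\|\mathbf v\|^*_\varepsilon\le1$, then $|\mathbf v|=O(1/\varepsilon)$. So, by the definition of the type, the dual norm is bounded away from zero on $\mathbb Z^d\setminus\{0\}$, uniformly in $\varepsilon$. By Mahler's theorems \cite[Chapters~V and~VIII]{Cassels}, a lattice has a basis whose norms are at most a constant depending on $d$ divided by the first minimum of the dual lattice. Hence $\mathbb Z^d$ has a basis $\mathcal E_\varepsilon$ of vectors with $\|\mathbf k\|_\varepsilon\le K$, where $K$ does not depend on $\varepsilon$.

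Let $\beta$ be one of $b_0,\ldots,b_m$, and let $\varphi(\mathbf k)$ be the integer nearest to $k_1\beta/g_1$. Put $K_1=(2^\tau+d)K$. If $\mathbf k\in\mathbb Z^d$ and $\|\mathbf k\|_\varepsilon\le K_1$, then $t=2\pi k_1/g_1$ satisfies $\delta(t)=O(\varepsilon)$ and $(1+|t|)\varepsilon^{2A}=O(\varepsilon^{2A-\tau})$. By Lemma~\ref{lem:zeros}, $e^{-i\beta t}\to1$ along any sequence of such pairs $(\varepsilon,\mathbf k)$ with $\varepsilon\to0$. So there is $\varepsilon_0>0$ such that
\begin{equation}\label{eq:quarter}
|k_1\beta/g_1-\varphi(\mathbf k)|<1/4\quad\mbox{whenever }\varepsilon\le\varepsilon_0,\ \|\mathbf k\|_\varepsilon\le K_1 .
\end{equation}
Consequently, $\varphi(\mathbf k\pm\mathbf k')=\varphi(\mathbf k)\pm\varphi(\mathbf k')$ if all three vectors have norm at most $K_1$.

Let $\varphi_\varepsilon$ be the integer linear form that coincides with $\varphi$ on $\mathcal E_\varepsilon$. Let $\|\mathbf k\|_\varepsilon\le2^\tau K$. Rounding the coordinates of the points of the segment $[0,\mathbf k]$ in the basis $\mathcal E_\varepsilon$, we join $0$ to $\mathbf k$ by a path with steps from $\pm\mathcal E_\varepsilon$ whose vertices have norm at most $2^\tau K+dK=K_1$. Adding along this path, we get $\varphi(\mathbf k)=\varphi_\varepsilon(\mathbf k)$. Since $\|\cdot\|_\varepsilon\le2^\tau\|\cdot\|_{\varepsilon/2}$, this applies to the vectors of $\mathcal E_{\varepsilon/2}$. Hence $\varphi_{\varepsilon/2}=\varphi_\varepsilon$.

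Thus one form $\langle\mathbf v,\cdot\rangle$, $\mathbf v\in\mathbb Z^d$, coincides with $\varphi$ on all sets $\{\|\mathbf k\|_\varepsilon\le K\}$, $\varepsilon=2^{-j}\varepsilon_0$. These sets contain integer vectors with $|k_1|\to\infty$ and $k_l/k_1\to g_l/g_1$. For $d=1$ this is clear, and for $d\ge2$ we take vectors of $\mathcal E_\varepsilon$ and use the irrationality of $g_2/g_1$. Dividing~(\ref{eq:quarter}) by $|k_1|$ and passing to the limit, we get $\beta=\langle\mathbf v,\mathbf g\rangle$.

So $\Gamma=G_p$. Since $G_q\subset G_p$, the keyboard $\mathbf q$ also has type $\tau$. Interchanging the keyboards (which replaces $b_0$ with $-b_0$), we get $\Gamma=G_q$.
\quad$\square$

\medskip\noindent
{\bf Proof of item 1 of Theorem~\ref{th:typical}.}\
Let $\mathbf p^\gamma=(p_1^\gamma,\ldots,p_n^\gamma)$. The map $\mathbf p\mapsto(\gamma,\mathbf p^\gamma)$ is a diffeomorphism onto $(0,1)\times\Delta$, and the ratios $a_2/a_1,\ldots,a_n/a_1$ are smooth coordinates on $\Delta$. So for almost every $\mathbf p$ the numbers $a_j$ are rationally independent, $\mathbf p$ has every type $\tau>n-1$ (by the Borel--Cantelli lemma), and $p_1^\gamma,\ldots,p_{n-1}^\gamma$ are algebraically independent over $\mathbb Q$. By the last property, a Laurent polynomial over $\mathbb Q$ that vanishes at $\mathbf p^\gamma$ is divisible by $1-\sum x_l$.

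For such $\mathbf p$ and $A>(n-1)/2$, Lemma~\ref{lem:group} gives $b_j=\langle\mathbf a,\mathbf v_j\rangle$ with $\mathbf v_j\in\mathbb Z^n$, $j=0,\ldots,m$. Since $\Psi(1)=0$, we have $1-\sum_{j\ge1}\mathbf x^{\mathbf v_j}=(1-\sum x_l)V(\mathbf x)$, where $V$ has rational coefficients. Substituting $x_l=e^{-a_ls}$ and differentiating at $s=1$, we get $H_q=H_pV(\mathbf p^\gamma)$. By~(\ref{eq:entropy}), the Laurent polynomial $V-\mathbf x^{\mathbf v_0}$ vanishes at $\mathbf p^\gamma$, hence on $\Delta$. It remains to apply Lemma~\ref{lem:simplex}.
\quad$\square$

\subsection{The converse estimate}
Let $Q_p(z)$ and $Q_q(z)$ be the numbers of ranks with $\ell_p(r)\le z$ and with $\ell_q(r)\le z$. Both functions are $O(e^z)$ and vanish for $z<\min\{0,b_0\}$. Since the sequences are monotone,
\begin{equation}\label{eq:between}
|Q_p(z)-Q_q(z)|=\#\big\{r:\ \min\{\ell_p(r),\ell_q(r)\}\le z<\max\{\ell_p(r),\ell_q(r)\}\big\}.
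\end{equation}

\begin{mylemma}\label{lem:contour}
Let $B,K,c_2>0$. Suppose that for all large $T$ the function $W$ is holomorphic and $O(T^K)$ on the rectangle $1-c_2T^{-1/B}\le\re s\le2$, $|\im s|\le T$. Then (\ref{eq:agree}) holds for every $A<B$.
\end{mylemma}
{\bf Proof.}\
Choose $Z=\ln R+O(1)$ larger than $\ell_p(R)$ and $\ell_q(R)$. By~(\ref{eq:between}) it suffices to prove that $\int_{-\infty}^Z|Q_p-Q_q|\,dz=O(e^ZZ^{-A})$.

Fix $B_1\in(A,B)$ and put $h=Z^{-A}$, $T=Z^{B_1}$. Let $\omega\ge0$ be a smooth function supported in $[-1,1]$ with integral 1. Put $\omega_h(z)=\omega(z/h)/h$ and $\widehat\omega(s)=\int\omega(z)e^{-sz}dz$. For $Q=Q_p$ or $Q_q$, monotonicity gives
\[
\int_{-\infty}^Z|Q-Q*\omega_h|\,dz\le\int_{-\infty}^Z\big(Q(z+h)-Q(z-h)\big)\,dz=O(he^Z).
\]
By~(\ref{eq:W}) and the Laplace inversion formula,
\[
\big((Q_p-Q_q)*\omega_h\big)(z)=\frac1{2\pi i}\int_{\re s=1+1/Z}W(s)\,\widehat\omega(hs)\,e^{sz}\,\frac{ds}s .
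\]
On this line $W=O(Z)$, and for $0\le\re s\le2$ we have $\widehat\omega(hs)=O((1+h|\im s|)^{-N})$ for every $N$. Move the part $|\im s|\le T$ of the line to $\re s=1-c_2T^{-1/B}$, and let $z\le Z$. Since $hT=Z^{B_1-A}$, the two rays and the two horizontal segments contribute $O(e^ZZ^{-N})$ for every $N$. The vertical segment contributes $O\big(T^{K+1}\exp(Z-c_2Z^{1-B_1/B})\big)$, which obeys the same bound. Integration in $z$ over an interval of length $O(Z)$ completes the proof.
\quad$\square$

\medskip\noindent
{\bf Proof of item 2 of Theorem~\ref{th:typical}.}\
If $k$ is the integer nearest to $ta_1/(2\pi)$, then all numbers $ka_j/a_1$ lie within $O(\delta(t))$ of integers. So the Borel--Cantelli lemma shows that for almost every $\mathbf p$, every positive $B<(n-1)/2$ and every $t_0>0$,
\[
\delta(t)\ge\mathrm{const}\cdot|t|^{-1/(2B)},\qquad|t|\ge t_0 .
\]
By~(\ref{eq:real}) and the boundedness of $\Phi'$, for small $c_2$ we have $|\Phi|\ge\mathrm{const}\cdot T^{-1/B}$ on the part $|\im s|\ge t_0$ of the rectangle in Lemma~\ref{lem:contour}. As $m\ge n$, the same holds for $\Psi$ for almost every $\mathbf q^\gamma$. Choose $c$ so that (\ref{eq:entropy}) holds. Then the poles at $s=1$ in~(\ref{eq:W}) cancel, and for small $t_0$ the function $W$ is holomorphic and bounded on the rest of the rectangle. Now Lemma~\ref{lem:contour} applies.
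\quad$\square$

\section{Twin keyboards}
{\bf Proof of Theorem~\ref{th:twins}.}\
Condition (b) implies (a), because $\ell_p-\ell_q$ is bounded.

Assume (a), with $\varepsilon<1$. Then the lists agree to every order, and Theorem~\ref{th:factor} gives~(\ref{eq:square}). Summing by blocks as in Lemma~\ref{lem:W}, we see that the series~(\ref{eq:W}) converges locally uniformly for $\re s>1-\varepsilon$. So $W$ has no poles there. Let $e^{-i\theta}$ be a character of $\Gamma$ that is trivial on $G_p$. By the Kronecker theorem there are $t_k$ such that $e^{-it_kg}\to e^{-i\theta(g)}$ for all $g\in\Gamma$. Then
\[
W(s+it_k)\to\frac1{\Phi(s)}-\frac{e^{-b_0s-i\theta(b_0)}}{\Psi(s,\theta)}
\]
uniformly on a small circle about $s=1$. By the maximum principle the limit has no pole at $s=1$. Hence $\Psi(1,\theta)=0$, which means that the character is trivial on $G_q$. The equality of the residues then shows that $e^{-i\theta(b_0)}$ is positive, so it equals 1. Thus every character of $\Gamma/G_p$ is trivial, and $G_p=\Gamma$. By symmetry $G_q=\Gamma$, and (c) follows.

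Assume (c). Write $\Phi=FU$ and $\Psi=FV$, where $V=e^{-b_0s}U+FY$. Then $W=Y/(UV)$. Since $G_p=\Gamma$, the equation $\Phi(\sigma,\theta)=0$ with $\sigma\ge1$ holds only for $\sigma=1$ and $\theta\in2\pi\mathbb Z^d$, where $d$ is the rank of $\Gamma$. At these points $U\ne0$, because $F'(1)U(1)=H_p$. The same argument applies to $V$. By compactness there is $\varepsilon\in(0,1)$ such that
\begin{equation}\label{eq:UV}
U(\sigma,\theta)\ne0,\quad V(\sigma,\theta)\ne0\qquad\mbox{for }1-\varepsilon\le\sigma\le2,\ \theta\in\mathbb R^d .
\end{equation}
For $g\in\Gamma$ let $w(g)=\#\{r:\ell_p(r)=g\}-\#\{r:\ell_q(r)=g\}$. For $\sigma>1$ the expansion~(\ref{eq:W}) remains valid when each $e^{-g\sigma}$ is multiplied by $e^{-i\theta(g)}$. Therefore
\[
w(g)e^{-g\sigma}=\frac1{(2\pi)^d}\int_{[0,2\pi]^d}\frac{Y(\sigma,\theta)}{U(\sigma,\theta)V(\sigma,\theta)}\,e^{i\theta(g)}\,d\theta .
\]
By~(\ref{eq:UV}) both sides are analytic in $\sigma$ on $[1-\varepsilon,2]$. So the equality holds at $\sigma=1-\varepsilon$, and $w(g)=O(e^{(1-\varepsilon)g})$.

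Take $Z=\ln R+O(1)$ larger than $\ell_p(R)$ and $\ell_q(R)$. The two sequences have only $O(Z^{n+m})$ distinct values below $Z$. Hence $Q_p(z)-Q_q(z)=O(Z^{n+m}R^{1-\varepsilon})$ for $z\le Z$. Each rank $r\le R$ with $\ell_p(r)\ne\ell_q(r)$ is counted in~(\ref{eq:between}) when $z$ is one of these distinct values. So there are $O(Z^{2(n+m)}R^{1-\varepsilon})$ such ranks, which gives (b) with any smaller $\varepsilon$.

Finally, (a) implies agreement to every order. Conversely, if $\mathbf p$ has type $\tau$ and $A>\max\{A_0(n,m),\tau/2\}$, then (\ref{eq:agree}) implies (c) by Theorem~\ref{th:factor} and Lemma~\ref{lem:group}.
\quad$\square$

\medskip\noindent
{\bf Proof of Theorem~\ref{th:examples}.}\
We describe a keyboard by a polynomial with nonnegative integer coefficients, as is customary for prefix codes. After numbers are substituted for the variables, each monomial, counted with its coefficient, is the probability of a letter.

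1. Put $L=x+y$ and
\begin{align*}
P_1&=L^4+2x^3y\,(L-1)+2x^2y^2(L^2-1),\\
P_2&=L^4+x^3y\,(L^2-1)+4x^2y^2(L-1).
\end{align*}
Since $L^4$ contains $4x^3y+6x^2y^2$, all coefficients are nonnegative. Their sums are $P_1(1,1)=24$ and $P_2(1,1)=23$. Both $1-P_1$ and $1-P_2$ are divisible by $1-L$, and
\begin{equation}\label{eq:example}
P_2-P_1=x^2y\,(x-2y)\,(1-L)^2 .
\end{equation}
Take $x=3/5$, $y=3/10$. Then $P_1=P_2<L^4<1$, so we get two keyboards with $p_0=q_0$, and $b_0=0$ for $c=1$. For both of them $\gamma$ is the root of $x^\gamma+y^\gamma=1$. The polynomial $P_1$ contains the monomials $x^4,x^3y,x^4y$, and $P_2$ contains $x^4,x^3y,x^3y^2$. So $G_p$ and $G_q$ both equal the group generated by $\gamma\ln x$ and $\gamma\ln y$. It has rank two, hence the exact power law holds. Replacing $x,y$ in~(\ref{eq:example}) with $x^{\gamma s},y^{\gamma s}$, we obtain~(\ref{eq:square}) with $F=1-x^{\gamma s}-y^{\gamma s}$. Thus condition (c) of Theorem~\ref{th:twins} holds.

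2. Call $\mathbf v\in\mathbb Z^3$ \textit{odd} if the sum of its coordinates is odd. Following Khintchine's construction of singular vectors~\cite{Kh}, we first find a positive vector $\boldsymbol\alpha\in\mathbb R^3$, orthogonal to no odd vector, and odd vectors $\mathbf v_k$ with increasing norms such that
\begin{equation}\label{eq:singular}
\langle\mathbf v_k,\boldsymbol\alpha\rangle=O(e^{-|\mathbf v_{k+1}|}).
\end{equation}
Enumerate as $\Lambda_1,\Lambda_2,\ldots$ the lines $\mathbf v^\perp$ with odd $\mathbf v$ in the triangle $\alpha_l>0$, $\sum\alpha_l=1$. Start with any of these lines, $\mathbf v_1^\perp$, and a closed disc $\mathcal B_1$ in the triangle centered on it. Suppose that $\mathcal B_k$ is centered on $\mathbf v_k^\perp$. The directions of odd vectors are dense. So there is an odd $\mathbf v_{k+1}$ with $|\mathbf v_{k+1}|>|\mathbf v_k|$ whose line differs from $\Lambda_k$ and crosses $\mathbf v_k^\perp$ inside $\mathcal B_k$. Near the crossing point choose a closed disc $\mathcal B_{k+1}\subset\mathcal B_k\setminus\Lambda_k$, centered on $\mathbf v_{k+1}^\perp$, on which $|\langle\mathbf v_k,\cdot\rangle|\le e^{-|\mathbf v_{k+1}|}$. Take a common point of all discs and rescale it so that $\sum e^{-\alpha_l}=1$.

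Now put $x_l=e^{-\alpha_ls}$, $L=x_1+x_2+x_3$, and
\[
P_1=L^2+2x_1x_2(L-1),\qquad P_2=L^2+x_1x_2(L^2-1).
\]
The values of the monomials at $s=2$ define two keyboards with $\gamma=1/2$, $\Phi=1-P_1$ and $\Psi=1-P_2$. The group $G_p$ is generated by $\alpha_1,\alpha_2,\alpha_3$. All monomials of $P_2$ have even degree, so $\alpha_1\notin G_q$ by the choice of $\boldsymbol\alpha$. Hence the keyboards are not twins.

Take $c=p_0/q_0$, so that $b_0=0$. We have $\Phi=(1-L)(1+L+2x_1x_2)$ and $\Psi=(1-L^2)(1+x_1x_2)$, whence
\[
W=\frac{-x_1x_2}{(1+L+2x_1x_2)(1+x_1x_2)(1+L)} .
\]
The first two factors of the denominator are bounded away from zero in a strip $1-\varepsilon\le\re s\le2$. For the first one this follows from $G_p=\Gamma$, as in~(\ref{eq:UV}), and for the second one from $|x_1x_2|\le e^{-(1-\varepsilon)(\alpha_1+\alpha_2)}<1$.

To estimate the third factor, let $T$ be large and choose $k$ with $|\mathbf v_k|\le2\ln T<|\mathbf v_{k+1}|$. For $|t|\le T$ we have $t\langle\mathbf v_k,\boldsymbol\alpha\rangle=O(1/T)$ by~(\ref{eq:singular}). Since $\mathbf v_k$ is odd,
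\[
1\le\big|e^{it\langle\mathbf v_k,\boldsymbol\alpha\rangle}+1\big|\le|\mathbf v_k|\max_l|e^{it\alpha_l}+1| .
\]
Therefore, for $s=\sigma+it$ with $1\le\sigma\le2$,
\[
\re(1+L)\ge\sum_le^{-\alpha_l\sigma}(1+\cos\alpha_lt)\ge\mathrm{const}\cdot(\ln T)^{-2}.
\]
As $dL/ds$ is bounded, a bound of this form persists for $\sigma\ge1-c_3(\ln T)^{-2}$ with a small $c_3>0$. So Lemma~\ref{lem:contour} applies with every $B$.
\quad$\square$

\section{Conclusion}
The leading term of the exact power law loses almost all information about the letters, but the fluctuations around it keep this information. If the logarithms of the letter probabilities are rationally independent, a logarithmic precision distinguishes the keyboard from every other one with a given number of letters. For almost every keyboard the critical order is $(n-1)/2$. For keyboards of finite type, the only ambiguity that survives at all orders is the passage to a twin.

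Our constant $A_0(n,m)$ comes from the Hilbert basis theorem, and we have not estimated it. We do not know its best value, or whether Theorem~\ref{th:main} holds with a constant independent of $m$, as it does for almost every keyboard.

It is natural to pose the same question for letters that form a Markov chain. There $\Phi$ is replaced with the determinant of a matrix of exponential sums, and the generating function acquires a numerator that depends on the initial distribution. It would be interesting to find out which features of the chain are determined by the tail of the list.

\end{document}
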